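# A TWO-POINT PROOF OF THE GLOBAL LOWER BOUND FOR INTEGRAL CURVES IN HIGH ORDER TENSOR MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A twice continuously differentiable, nondegenerate tensor field in $\mathbf R^d$, $d\ge2$, is observed with regular additive noise at $n$ uniformly distributed points. Banerjee, Sakhanenko, and Zhu obtained the local minimax lower bound $n^{-2/(d+3)}$ for estimating the integral curves of its pseudo-eigenvectors in the integrated $\mathcal L_p$-norms, $1\le p\le\infty$. We give a short proof that compares only two fields. The second field is the first one rotated through a small angle in a thin tube around an arc of one curve. Since rotations preserve the pseudo-eigen structure, no perturbation theory for tensors is needed. Neither Fano's lemma nor a packing argument nor flow box coordinates are used.

*Keywords and phrases:* global minimax lower bound, integral curve, two-point method, high angular resolution diffusion imaging.

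## 1. Introduction

**1.1. Formulation of the problem and results.** Let $D$ be an unknown field of supersymmetric tensors of order $M$ and rank $R$ on a domain $G\subset\mathbf R^d$. Write $\underline D$ for the vector of its distinct entries. The data are the pairs $(X_i,Y_i)$, where

$$Y_i=B\underline D(X_i)+\Sigma^{1/2}(X_i)\xi_i,\qquad i=1,\dots,n. \tag{1}$$

The pseudo-eigenvectors $v^{(1)},\dots,v^{(R)}$ of $D$ determine the curves to be estimated:

$$\frac{dx^{(r)}(t)}{dt}=v^{(r)}\big(x^{(r)}(t)\big),\quad t\in[0,T],\qquad x^{(r)}(0)=a_*. \tag{2}$$

Errors are measured in the norms

$$\|y\|_{p,T}=\Big(\int_0^T\sum_{i=1}^d|y_i(t)|^p\,dt\Big)^{1/p},\qquad \|y\|_{\infty,T}=\sup_{t\in[0,T]}\max_i|y_i(t)|.$$

The main theorem of Banerjee, Sakhanenko, and Zhu [1, Theorem 1] says that, under the assumptions recalled in section 2, no estimator converges uniformly faster than $n^{-2/(d+3)}$. This remains true when $D$ is known to lie in a shrinking neighborhood of a given field $D_0$. We give a new proof for the same norms, loss functions, and neighborhoods. It applies to every admissible $D_0$ and to each of the $R$ curves separately.

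The proof in [1] is outlined in sections 3 and 5 of that paper and carried out in the supplement [2]. It reparametrizes the curves, recovers vector fields by the flow box theorem, and assembles tensors from them. It then checks their nondegeneracy and applies a multi-index Fano lemma to a packing of a binary cube. Altogether it uses six lemmas and two propositions. Three observations shorten it.

1. Rotating a tensor rotates its pseudo-eigenvectors and preserves its rank, pseudo-eigenvalues, and nondegeneracy. A rotated field therefore meets the algebraic conditions automatically.
2. A suitable angle of rotation is obtained by integrating a bump function along the curve. No change of coordinates is required.
3. A displacement acquired on an arc persists after the arc ends. One alternative is therefore enough, even for the $\mathcal L_1$-norm.

**1.2. Motivation and earlier work.** Model (1) describes high angular resolution diffusion imaging [8], where the curves (2) represent neural fibers. Koltchinskii, Sakhanenko, and Cai [5] studied kernel estimators of integral curves of noisy vector fields. Carmichael and Sakhanenko [4] extended the method to high order tensors. For vector fields, Sakhanenko proved pointwise [9] and global [10] lower bounds. The tensor versions are [3] and [1], respectively. Schötz and Siebel [11] obtained lower bounds for a different problem, in which trajectories are observed and the field is estimated.

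Several of our ingredients are borrowed. The reduction to two hypotheses is Le Cam's method [6], [12, Chap. 2]. Perturbing by $n^{-2/(d+3)}$ in a tube of width $n^{-1/(d+3)}$ is the scheme of [10] and [1]. Our estimate of the Kullback–Leibler divergence is the standard one, also used in [1]. Kernels integrated along a curve occur in the analysis of the estimators in [5], and the elementary bound on the time a curve spends in a small ball appears, for example, in [7, Corollary 2.1]. Our contribution is to use such an integral as an angle of rotation, and the short proof that results.

Section 2 describes the model. Section 3 contains the theorem and the construction, and section 4 the proofs. Section 5 comments on normalization and on upper bounds.

## 2. Model

**2.1. Pseudo-eigen structure.** We write $|\cdot|$ for the Euclidean norm of a vector or tensor and for the operator norm of a linear map. Put $D^{(1)}=D$. Successively for $r=1,\dots,R$, the pair $(\lambda^{(r)},v^{(r)})$ is a minimizer of

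$$|D^{(r)}-\lambda v^{\otimes M}|,\qquad \lambda\in\mathbf R,\quad |v|=1, \tag{3}$$

and $D^{(r+1)}=D^{(r)}-\lambda^{(r)}(v^{(r)})^{\otimes M}$. Define a symmetric matrix $\mathcal T(v,D)$ by

$$y^\top\mathcal T(v,D)z=(M-1)\big\langle D,\;y\otimes z\otimes v^{\otimes(M-2)}\big\rangle,\qquad y,z\in\mathbf R^d.$$

**2.2. Assumptions.** The numbering follows [1]. Throughout, $d\ge2$ and $G$ is a bounded open set of Lebesgue measure 1.

**(A1)** The field $D$ is twice continuously differentiable and is supported in $G$. Its order $M>2$ is even. Wherever $D\ne0$, its rank is $R\le(M+2)/2$ and the matrices $\mathcal T(v^{(r)},D^{(r)})-\lambda^{(r)}I$, $r=1,\dots,R$, are invertible.

**(A2)** $D(a_*)\neq0$.

**(A3)** The curves have no loops, that is, each $x^{(r)}$ is injective on $[0,T]$.

**(A4)** The $X_i$ are independent and uniform on $G$.

**(A5)** In (1), $B$ is a fixed matrix with $N$ rows. The fixed $N\times N$ matrix function $\Sigma$ is continuous, symmetric, and positive definite on $G$.

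**(A6)** The $\xi_i$ are i.i.d. and independent of the locations.

**(A5′)** The $\xi_i$ have a density $f$, and the function

$$g(y)=\int_{\mathbf R^N}f(z)\ln\frac{f(z)}{f(z+y)}\,dz$$

has second order partial derivatives near $0$ that are continuous at $0$.

We have omitted the moment conditions and the rank condition on $B$ from [1], since they are not needed. In (A1) and (A2) we interpret "in the support" as $D\ne0$, because the matrices in (A1) vanish where $D=0$.

Problem (3) determines $v^{(r)}$ at best up to sign, so (2) presupposes a choice. We make explicit what it means for the curves to be well defined, which [1] takes as part of the model. The pairs are selected at $a_*$ by any rule that depends only on $D$ near $a_*$, and are then continued by continuity. The curve $x^{(r)}$ exists on $[0,T]$, and the first $r$ pairs are continuous in an open neighborhood $U_r\subset\{D\ne0\}$ of it.

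Such a continuous choice is locally unique and of class $C^2$. Indeed, a minimizer of (3) solves $\mathcal T(v,D^{(r)})v=(M-1)\lambda v$, $|v|^2=1$. The linearized system in $(y,\mu)$ is

$$(\mathcal T-\lambda I)y=\mu v,\qquad\langle v,y\rangle=0.$$

Taking the scalar product with $v$ gives $\mu=0$, and then $y=0$ by (A1). The claim follows from the implicit function theorem and induction on $r$.

Let $\mathcal D^2(a_*,G,T)$ be the class of fields that satisfy (A1) and (A2) and have well-defined curves. One may also include (A3) in the definition of this class. The proof covers both versions.

## 3. Main results

**3.1. Theorems.** Let $\mathcal E_n$ be the set of all estimators $\widehat X_n=(\widehat X_n^{(1)},\dots,\widehat X_n^{(R)})$ based on the data. Fix an $\ell_q$-norm $\|\cdot\|$ on $\mathbf R^R$. Let $\mathcal W$ consist of the measurable functions $w\colon[0,\infty)^R\to[0,\infty)$ such that $w(0)=0$ and $w(z)>w(z')$ whenever $\|z\|>\|z'\|$. For $D_0\in\mathcal D^2(a_*,G,T)$ put

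$$\mathcal D_{c,k}=\big\{D\in\mathcal D^2(a_*,G,T)\colon\ \|D-D_0\|_\infty\le cn^{-2/(d+3)},\ \|D''-D_0''\|_\infty\le k\big\}.$$

**Theorem 1.** *Let $d\ge2$, and assume (A4)–(A6) and (A5′). Let $T>0$, $a_*\in G$, $D_0\in\mathcal D^2(a_*,G,T)$, $c,k>0$, and $1\le p\le\infty$. For each $r\in\{1,\dots,R\}$ there is $\delta>0$ such that, for all large $n$,*

$$\inf_{\widehat X_n\in\mathcal E_n}\ \sup_{D\in\mathcal D_{c,k}}\mathbf P\big(n^{2/(d+3)}\|\widehat X_n^{(r)}-x^{(r)}\|_{p,T}\ge\delta\big)\ge\frac14. \tag{4}$$

*Consequently, for every $w\in\mathcal W$,*

$$\liminf_{n\to\infty}\ \inf_{\widehat X_n\in\mathcal E_n}\ \sup_{D\in\mathcal D_{c,k}}\mathbf Ew\Big(n^{2/(d+3)}\big(\|\widehat X_n^{(1)}-x^{(1)}\|_{p,T},\dots,\|\widehat X_n^{(R)}-x^{(R)}\|_{p,T}\big)\Big)>0. \tag{5}$$

Inequality (5) is Theorem 1 of [1], where it is asserted for some $k>0$. Enlarging the class gives Corollary 1 of [1].

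**Corollary 1.** *Under the same assumptions, (5) holds with $\mathcal D^2(a_*,G,T)$ in place of $\mathcal D_{c,k}$.*

**3.2. A pair of tensor fields.** Fix $r$. Let $v_0$ and $x_0$ be the $r$-th pseudo-eigenvector field and the $r$-th curve of $D_0$. Put $u=v_0(a_*)$, choose a unit vector $e\perp u$, and define the rotations

$$Q(s)=\exp(sA),\qquad A=eu^\top-ue^\top.$$

Choose $\tau\in(0,T/3]$ so small that the closed ball $V$ with center $a_*$ and radius $3\tau$ lies in $U_r$ and

$$\langle v_0(x),u\rangle\ge\tfrac12,\qquad x\in V. \tag{6}$$

A curve of unit speed that starts at $a_*$ stays in $V$ up to time $3\tau$.

Fix a smooth function $\psi\colon\mathbf R^d\to[0,1]$ with $\psi(y)=1$ for $|y|\le1/2$ and $\psi(y)=0$ for $|y|\ge1$. For $0<\varepsilon\le1$ and $0<h\le\min(\tau/4,1/3)$, set

$$\theta(x)=\varepsilon h\int_\tau^{2\tau}\psi\Big(\frac{x-x_0(t)}h\Big)\,dt,\qquad D_1(x)=Q(\theta(x))^{\otimes M}D_0(x). \tag{7}$$

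Here $Q^{\otimes M}$ is the linear map sending $y_1\otimes\dots\otimes y_M$ to $Qy_1\otimes\dots\otimes Qy_M$. Let $v_1$ and $x_1$ be the $r$-th pseudo-eigenvector field and the $r$-th curve of $D_1$.

**3.3. Three lemmas.** The lemmas show that the angle is small, that $D_1$ is admissible, and that the two curves are separated. The positive constants $C$, $L$, and $b$ do not depend on $\varepsilon$, $h$, $n$, or $p$. The value of $C$ may change from line to line.

**Lemma 1.** *The function $\theta$ is smooth and satisfies $0\le\theta\le1/2$. It vanishes near $a_*$ and outside $V$. Moreover,*

$$|\partial^\alpha\theta|\le C\varepsilon h^{2-|\alpha|}\quad(|\alpha|\le2),\qquad \int\theta^2\,dx\le C\varepsilon^2h^{d+3},$$

*and $\theta(x_0(t))\ge\varepsilon h^2/2$ for $t\in[\tau,2\tau]$.*

**Lemma 2.** *For all small $h$, we have $D_1\in\mathcal D^2(a_*,G,T)$ and $v_1=Q(\theta)v_0$. Moreover,*

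$$|D_1-D_0|\le C\theta,\qquad|\partial^\alpha(D_1-D_0)|\le C\varepsilon h^{2-|\alpha|}\quad(|\alpha|\le2).$$

**Lemma 3.** *For all small $h$ and all $1\le p\le\infty$, we have $\|x_1-x_0\|_{p,T}\ge2b\varepsilon h^2$.*

## 4. Proofs

**Proof of Lemma 1.** By (6) and $|v_0|=1$,

$$\frac{|t-s|}2\le|x_0(t)-x_0(s)|\le|t-s|,\qquad s,t\in[0,3\tau]. \tag{8}$$

In particular, the arc $x_0([\tau,2\tau])$ lies at distance between $\tau/2$ and $2\tau$ from $a_*$. Since $h\le\tau/4$, the function $\theta$ vanishes near $a_*$ and outside $V$.

For fixed $x$, the left inequality in (8) shows that the times $t\in[\tau,2\tau]$ with $|x-x_0(t)|\le h$ lie in an interval of length $4h$. Differentiating under the integral gives

$$|\partial^\alpha\theta|\le4\varepsilon h^{2-|\alpha|}\sup|\partial^\alpha\psi|.$$

In particular, $\theta\le4\varepsilon h^2\le1/2$. By Fubini's theorem, $\int\theta=\varepsilon\tau h^{d+1}\int\psi$. Multiplying the last two estimates bounds $\int\theta^2$.

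Finally, let $t\in[\tau,2\tau]$. By the right inequality in (8), $\psi((x_0(t)-x_0(s))/h)=1$ whenever $s\in[\tau,2\tau]$ and $|s-t|\le h/2$. These $s$ fill an interval of length at least $h/2$, so $\theta(x_0(t))\ge\varepsilon h^2/2$. ∎

**Proof of Lemma 2.** If $Q$ is orthogonal, then $Q^{\otimes M}$ is a linear isometry of the space of supersymmetric tensors, and it sends $v^{\otimes M}$ to $(Qv)^{\otimes M}$. Hence it preserves rank and, at each successive step of (3), carries a minimizer $(\lambda,v)$ to a minimizer $(\lambda,Qv)$. The definition of $\mathcal T$ gives

$$\mathcal T(Qv,Q^{\otimes M}D)-\lambda I=Q\big(\mathcal T(v,D)-\lambda I\big)Q^\top.$$

Thus $D_1$ satisfies (A1) and (A2). Since $D_1=D_0$ near $a_*$, the pairs selected at $a_*$ are the same for both fields. For $j=1,\dots,R$, the $j$-th pseudo-eigenvector field of $D_1$ on $U_j$ is therefore $Q(\theta)$ times that of $D_0$.

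As $h\to0$, these vector fields converge uniformly to those of $D_0$, which are locally Lipschitz. By Gronwall's inequality, for small $h$ the curves of $D_1$ exist on $[0,T]$ and stay in the sets $U_j$. They converge uniformly, together with their velocities, to the curves of $D_0$.

If (A3) is required, it is inherited as well. Otherwise, along a sequence $h\to0$, some curve of $D_1$ would take equal values at times $s_h<t_h$, which we may assume convergent. The limiting curve is injective, so the two limits coincide. The mean velocity over $[s_h,t_h]$ then tends to a unit vector, although it equals zero. This is a contradiction.

It remains to estimate $D_1-D_0=FD_0$, where $F=Q(\theta)^{\otimes M}-I$. The map $s\mapsto Q(s)^{\otimes M}$ has bounded first and second derivatives and equals $I$ at $0$. Hence

$$|F|\le C\theta,\qquad|F'|\le C|\theta'|,\qquad|F''|\le C\big(|\theta''|+|\theta'|^2\big).$$

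The field $D_0$ and its first two derivatives are bounded on $V$. Lemma 1 and the product rule give the stated bounds. ∎

**Proof of Lemma 3.** We have $|Q(s)-I-sA|\le s^2/2$ and $\langle Av_0,e\rangle=\langle v_0,u\rangle$. Together with (6) and $0\le\theta\le1/2$, this gives

$$\langle v_1-v_0,e\rangle\ge\frac\theta2-\frac{\theta^2}2\ge\frac\theta4\ge0\qquad\text{on }V. \tag{9}$$

By Lemma 1, $v_1=Q(\theta)v_0$ is Lipschitz on $V$ with a constant $L$ independent of $\varepsilon$ and $h$. Put $\Delta=x_1-x_0$. For $t\le3\tau$, equation (2) yields

$$\int_0^t(v_1-v_0)(x_0(s))\,ds=\Delta(t)-\int_0^t\big[v_1(x_1(s))-v_1(x_0(s))\big]\,ds.$$

Take the scalar product with $e$. For $t\in[2\tau,3\tau]$, inequality (9) and the lower bound in Lemma 1 give

$$\frac{\tau\varepsilon h^2}8\le|\Delta(t)|+L\int_0^{3\tau}|\Delta(s)|\,ds.$$

Integrating over $t\in[2\tau,3\tau]$ and applying Hölder's inequality, we obtain

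$$\frac{\tau^2\varepsilon h^2}8\le(1+L\tau)\|\Delta\|_{1,T}\le(1+L\tau)(1+dT)\|\Delta\|_{p,T}.$$

This proves the lemma. ∎

**Proof of Theorem 1.** Take $h=n^{-1/(d+3)}$, and let $\mathbf P_j$ be the law of the sample under $D_j$, $j=0,1$.

The function $g$ is a Kullback–Leibler divergence, so it attains its minimum $0$ at the origin. By (A5′) and Taylor's formula, $g(y)\le C|y|^2$ near $0$. Since $\Sigma^{-1/2}$ is bounded on $V$, Lemma 2 shows that

$$y(x)=\Sigma^{-1/2}(x)B\big(\underline D_0(x)-\underline D_1(x)\big)$$

satisfies $|y(x)|\le C\theta(x)\le Ch^2$. Conditioning on the locations and using Lemma 1, we find for large $n$ that

$$K(\mathbf P_0,\mathbf P_1)=n\int_Gg(y(x))\,dx\le Cn\int\theta^2\,dx\le C\varepsilon^2nh^{d+3}=C\varepsilon^2. \tag{10}$$

Fix $\varepsilon$ so small that (10) is at most $1/2$ and, by Lemma 2, $D_1\in\mathcal D_{c,k}$ for all large $n$. Clearly $D_0\in\mathcal D_{c,k}$. Pinsker's inequality [12, Lemma 2.5] gives

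$$\sup_E|\mathbf P_0(E)-\mathbf P_1(E)|\le\sqrt{K(\mathbf P_0,\mathbf P_1)/2}\le\tfrac12.$$

Put $\delta=b\varepsilon$. For any estimator, the events

$$E_j=\big\{\|\widehat X_n^{(r)}-x_j\|_{p,T}<\delta h^2\big\},\qquad j=0,1,$$

are disjoint by Lemma 3. Therefore

$$\mathbf P_0(E_0)+\mathbf P_1(E_1)\le1+\mathbf P_0(E_0)-\mathbf P_1(E_0)\le\tfrac32.$$

So $\mathbf P_j(E_j^c)\ge1/4$ for at least one $j$, which is (4).

On the event in (4), the argument of $w$ in (5) has norm at least $\delta$. Hence the left-hand side of (5) is at least $\frac14w(\delta/2,0,\dots,0)>0$. ∎

## 5. Remarks and conclusion

**Normalization.** We have used unit pseudo-eigenvectors, as defined in [1, section 2.1]. With this convention there is nothing to estimate for $d=1$ once the orientation is fixed, which explains the restriction $d\ge2$.

The construction in [1, section 3.2] instead changes the lengths of the vectors $v_r$ in a decomposition $D=\sum_r\lambda_rv_r^{\otimes M}$ with fixed $\lambda_r$, and takes these vectors as the velocities. Our proof also applies with that convention. The field $D_1$ has the decomposition with vectors $Q(\theta)v_r$. Unit length entered the estimates only through an upper bound on the speed and the lower bound (6). For any $C^1$ field with $v_0(a_*)\ne0$, both hold near $a_*$ with other constants, on taking $u=v_0(a_*)/|v_0(a_*)|$. With that convention one can also treat $d=1$, by taking $e=u$ and $Q(s)=\exp(s)$, since positive scalar factors preserve (A1).

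**Upper bounds.** We have not addressed the upper bound [1, Theorem 2]. Any such bound needs uniform restrictions on the class, beyond those listed in section 2. To see this, use unit velocities and a selection rule that ignores positive scalar factors, and fix $\varepsilon$ and a small $h$. For $\eta>0$, the fields $\eta D_0$ and $\eta D_1$ belong to $\mathcal D^2(a_*,G,T)$ and have the same curves as $D_0$ and $D_1$. For each $n$, the divergence between the corresponding laws tends to zero as $\eta\to0$. The argument above then shows that the minimax $\mathcal L_p$-risk over the whole class is at least $b\varepsilon h^2/4$ for every $n$. It is thus the local statement, Theorem 1, that carries the information about the rate.

In conclusion, the exponent comes from a single balance. A rotation through an angle of order $h^2$ in a tube of volume of order $h^{d-1}$ moves the curve by order $h^2$, at an information cost of order at most $nh^{d+3}$.
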